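# Online Learning a Binary Labeling of a Graph with a Soft Frontier

Claude

*Autonomous unpublished manuscript*

**Keywords:** graph labeling, prediction on graphs, online learning

## Abstract

Brautbar (2009) showed that the labels of a graph can be predicted online with at most α + FrontierSize mistakes, where α is the independence number and the frontier consists of the vertices with an oppositely labeled neighbor. We reduce both terms, at the price of a constant factor. The independence number is replaced by the Caro–Wei number β ≤ α. The frontier is replaced by the number F_τ of vertices that disagree with more than a τ fraction of their neighborhood. A polynomial time algorithm, *Ascent*, makes O(β + F_τ) mistakes on every n-vertex graph for τ = 1/(4 log₂ n). A second algorithm, with no limit on its running time, attains this bound for every constant τ < 1/2. Under a standard cryptographic assumption, no polynomial time algorithm attains it for any constant τ > 0. On some graphs our bound is O(log n) while the frontier is the whole vertex set and every bound based on a weighted cut size is Ω(n/log n).

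## 1. Introduction

Suppose that the members of a known social network each hold one of two opinions. They are presented one at a time, in an order chosen by an adversary, and we must guess each opinion before it is disclosed. People tend to agree with most of their friends, and we would like to use this to make few mistakes.

Brautbar (2009) analyzed the *Majority* algorithm, which follows the vote of the previously labeled neighbors, and proved

$$m_{Majority}\le \alpha+\min\{\mathrm{CutSize},\ \mathrm{FrontierSize}\}.$$

This bound charges a full mistake to anyone with a single dissenting friend, so it is vacuous when everybody has one. Later bounds use the cut size or a reweighted cut size. They remain linear in the number of vertices when a constant fraction of each person's friends dissent.

We show that a vertex need only be charged when a sizable fraction of its neighborhood disagrees with it. With β and F_τ as in the abstract, our results are as follows.

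- The deterministic polynomial time algorithm *Ascent* makes $O(\beta+F_\tau+2^{-1/(4\tau)}\,\mathrm{FrontierSize})$ mistakes on every graph, for all τ ≤ 1/4 at once (Section 2).
- With unbounded computation, $O(\beta/(1-2\tau)^2+F_\tau)$ mistakes suffice on every graph, for all τ < 1/2 at once (Section 3).
- If local pseudorandom generators exist, the second bound cannot be attained in polynomial time for any constant τ > 0, even with β replaced by a polynomial in α (Section 3).

Both algorithms need the graph in advance. When the graph is revealed online, F_τ cannot replace the frontier. For that setting we give a randomized linear time rule with (α + FrontierSize)/2 expected mistakes, which is optimal to within half a mistake (Section 4). Section 5 discusses earlier work.

## 2. The 'Ascent' algorithm

Let G = (V,E) be an undirected graph on n ≥ 2 vertices, and let y: V → {−1,+1} be the true labeling. We write $m_A$ for the number of mistakes of an algorithm A. Let N[v] consist of v and its neighbors, and put $d_v=|N[v]|$. The *Caro–Wei number* is

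$$\beta=\sum_{v}1/d_v .$$

Clearly β ≥ 1, and β ≤ α by (Caro, 1979; Wei, 1981). The gap can be large: the balanced complete bipartite graph has β < 2 and α = n/2.

Let φ(v) be the fraction of N[v] whose label differs from y(v). For a *tolerance* τ ≥ 0 define

$$F_\tau=|\{v:\varphi(v)>\tau\}|,\qquad S_\tau=\sum_{v:\,\varphi(v)>\tau}\varphi(v)^2 .$$

We call $F_\tau$ the *soft frontier size*. Note that $S_\tau\le F_\tau\le F_0=\mathrm{FrontierSize}$, and that

$$S_0\le\sum_v\varphi(v)=\sum_{\text{cut edges }uv}\Big(\frac1{d_u}+\frac1{d_v}\Big)\le \mathrm{CutSize}. \tag{1}$$

A vertex with small φ(v) has a label close to the average over N[v]. This suggests running the Perceptron with the neighborhoods as features. The difficulty is that vertices of small degree may have many neighbors of much larger degree, and β does not pay for learning those neighbors individually. We therefore replace each such neighbor by its own neighborhood, and repeat for as long as the degree keeps rising.

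Fix an integer R ≥ 4. Let $P(v,u)=1/d_v$ for u ∈ N[v], and P(v,u) = 0 otherwise. A step from v to u is *ascending* if $d_u>Rd_v$. Write P = U + D, where U holds the entries of the ascending steps and D holds the rest. Let L be the least integer with $U^L=0$. Since $1\le d_v\le n$, we have $L\le\lceil\log_R n\rceil$.

The *level* of w is $\ell(w)=\lfloor\log_2 d_w\rfloor$. Let a(w) be the vector indexed by pairs (j,u), with 0 ≤ j ≤ log₂ n and u ∈ V, given by

$$a(w)_{j,u}=\begin{cases}2^{j/2}D(w,u)&\text{if } j=\ell(w),\\ 0&\text{otherwise.}\end{cases}$$

Put $\lambda_0=1$ and $\lambda_t=(R/2)^{t-1}$ for t ≥ 1. The feature vector of v is ψ(v) = (A(v), B(v)), where

$$A(v)=\sum_{t=0}^{L-1}\sum_w U^t(v,w)\,a(w),\qquad B(v)_{t,w}=\sqrt{\lambda_t}\,U^t(v,w)\quad(0\le t<L,\ w\in V).$$

**Algorithm 1** Ascent

**Input:** a requested vertex v. The weight vector ω is initially 0.

1. Predict +1 if ⟨ω, ψ(v)⟩ ≥ 0, and −1 otherwise.
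2. If the prediction was wrong, set ω ← ω + y(v)ψ(v).

After a mistake, ψ(v) and then the scores of all vertices can be computed with O(L) sparse matrix–vector products. A mistake thus costs O((n+|E|) log n) arithmetic operations, and any other round costs O(1). The square roots cancel in all inner products, so rational arithmetic suffices.

**Theorem 2.1 (upper bound)** *For any graph, any sequence of requests, any labeling, any τ ≥ 0 and any integer T ≥ 1 with 2τT < 1,*

$$m_{Ascent}\le\frac{16\,\big(R\beta+3S_\tau+2(2/R)^{T-1}S_0\big)}{(1-2\tau T)^2}.$$

*If T ≥ L, the term containing $S_0$ may be omitted.*

**Proof:**

We use two lemmas. The first bounds the features, and the second exhibits a short separating vector.

**Lemma 2.1.1** *‖ψ(v)‖² ≤ 4 for every v.*

**Proof:**

Run the random walk P from v until it first takes a non-ascending step. Let $w_0=v,w_1,\dots,w_s$ be the vertices visited before that step. The probability that t ≤ s and $w_t=w$ is $U^t(v,w)$. Hence $A(v)=\mathbb E\sum_{t\le s}a(w_t)$.

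Let $q(w)=\sum_uD(w,u)$ be the probability of stopping when at w. Since $D(w,u)\le1/d_w$ and $2^{\ell(w)}\le d_w$, we have ‖a(w)‖² ≤ q(w). Levels strictly increase along the walk, so the vectors $a(w_t)$ are mutually orthogonal. By convexity,

$$\|A(v)\|^2\le\mathbb E\sum_{t\le s}\|a(w_t)\|^2\le\mathbb E\sum_{t\le s}q(w_t)=\sum_t\Pr[s=t]=1 .$$

Now let t ≥ 1. A vertex w′ reached after t−1 ascending steps has $d_{w'}\ge R^{t-1}$. Therefore

$$U^t(v,w)=\sum_{w'}U^{t-1}(v,w')\,U(w',w)\le R^{1-t}.$$

The rows of $U^t$ sum to at most 1, so $\sum_wU^t(v,w)^2\le R^{1-t}$. It follows that $\|B(v)\|^2\le1+\sum_{t\ge1}2^{1-t}=3$. ∎

**Lemma 2.1.2** *There is a vector θ such that y(v)⟨θ, ψ(v)⟩ ≥ 1 − 2τT for all v, and*

$$\|\theta\|^2\le4R\beta+12S_\tau+8(2/R)^{T-1}S_0 .$$

*If T ≥ L, the last term may be omitted.*

**Proof:**

Let ρ = y − Py, so that ρ(w) = 2φ(w)y(w). Then (I − U)y = Dy + ρ. Since $U^L=0$,

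$$y=\sum_{t<L}U^t(Dy+\rho). \tag{2}$$

Put $\rho_t(w)=0$ if t < T and φ(w) ≤ τ, and $\rho_t(w)=\rho(w)$ otherwise. Define $\theta=(\theta^A,\theta^B)$ by

$$\theta^A_{j,u}=\begin{cases}2^{-j/2}y(u)&\text{if }2^j>d_u/(2R),\\0&\text{otherwise,}\end{cases}\qquad \theta^B_{t,w}=\frac{\rho_t(w)}{\sqrt{\lambda_t}} .$$

If D(w,u) > 0, then $d_u\le Rd_w<2R\cdot2^{\ell(w)}$. Hence $\langle\theta^A,a(w)\rangle=(Dy)(w)$ for all w. Using (2),

$$\langle\theta,\psi(v)\rangle=\sum_{t<L}\big(U^t(Dy+\rho_t)\big)(v)=y(v)-\sum_{t<\min(T,L)}\big(U^t(\rho-\rho_t)\big)(v).$$

Every entry of $\rho-\rho_t$ has absolute value at most 2τ. The last sum is therefore at most 2τT in absolute value, which gives the margin.

For the norm, summing a geometric series for each u gives

$$\|\theta^A\|^2\le\sum_u\ \sum_{j:\,2^j>d_u/(2R)}2^{-j}\le\sum_u\frac{4R}{d_u}=4R\beta .$$

Also, $\|\rho_t\|^2$ equals $4S_\tau$ for t < T and $4S_0$ for t ≥ T. Since R ≥ 4, we have $\sum_{t\ge0}1/\lambda_t\le3$ and $\sum_{t\ge T}1/\lambda_t\le2(2/R)^{T-1}$. This gives the stated bound on $\|\theta^B\|^2$. If T ≥ L, there are no coordinates with t ≥ T. ∎

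We now finish with the Perceptron argument of (Novikoff, 1962). Each mistake raises ⟨θ,ω⟩ by at least 1 − 2τT and raises ‖ω‖² by at most 4. After m mistakes, $m(1-2\tau T)\le2\sqrt m\,\|\theta\|$. Thus m ≤ 4‖θ‖²/(1−2τT)², as claimed. ∎

The algorithm does not use τ or T, so they may be chosen in hindsight.

**Corollary 2.2** *With R = 4, Ascent satisfies all of the following.*

*(a) On every graph, $m_{Ascent}=O(\beta+S_0)=O(\beta+\min\{\mathrm{CutSize},\mathrm{FrontierSize}\})$.*

*(b) On every graph and for every τ ∈ (0, 1/4],*

$$m_{Ascent}=O\big(\beta+F_\tau+2^{-1/(4\tau)}\,\mathrm{FrontierSize}\big).$$

*In particular, $m_{Ascent}=O(\beta+F_\tau)$ for τ = 1/(4 log₂ n).*

*(c) If $d_u\le4d_v$ for all adjacent u and v, then for every τ < 1/2,*

$$m_{Ascent}\le(64\beta+48F_\tau)/(1-2\tau)^2 .$$

*Moreover, for τ = 1/(4T) and $R=\max\{4,\lceil n^{1/T}\rceil\}$, Ascent makes $O(n^{4\tau}\beta+F_\tau)$ mistakes on every graph. All hidden constants are absolute.*

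**Proof:**

For (a), take τ = 0 and T = 1, and use (1). For (b), take T = ⌊1/(4τ)⌋. When τ = 1/(4 log₂ n), the third term is at most 1 ≤ β. In (c) we have U = 0, so we may take T = L = 1. In the last claim, the choice of R ensures L ≤ T. ∎

Neither β nor $F_\tau$ can be removed. The following adapts the clique argument of Brautbar (2009).

**Theorem 2.3 (lower bound)** *Let 0 < τ < 1/2, and let b ≥ 1 and k ≥ 0 be integers. There is a graph with β = b on which every deterministic algorithm can be forced to make b + 2k mistakes by a labeling with $F_\tau\le k$.*

**Proof:**

Take b disjoint cliques, each with at least k/τ + 1 vertices. Nature requests one vertex from each of b − 1 cliques and 2k + 1 vertices from the last, and contradicts every prediction. Each remaining vertex receives the label most common among the requested vertices of its clique. At most k vertices are in the minority of their clique, and all other vertices have φ ≤ τ. ∎

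**Example 2.4** *Let k ≥ 5 be odd and let V = {−1,+1}^k, so that n = 2^k. Join two vertices if they differ in fewer than k/2 coordinates, and label every vertex by its i-th coordinate, for some fixed i. Then $d_v=n/2$ and β = 2.*

*By symmetry, every vertex has 1 − 2φ(v) = E|X|/k, where X is a sum of k independent random signs. Khintchine's inequality gives $\sqrt{k/2}\le\mathbb E|X|\le\sqrt k$. Hence φ(v) > 1/4, and the frontier is all of V. If the positive vertices are presented first, Majority errs on the next n/8 vertices.*

*Corollary 2.2(c), with τ equal to the common value of φ, gives $m_{Ascent}\le256\log_2n$.*

## 3. Refining the Measure of Complexity

On graphs with very unequal degrees, *Ascent* attains O(β + F_τ) only for a small tolerance. We next reach every tolerance below one half, on all graphs, by a finer measure that weighs each vertex's margin against its degree.

**Definition 3.1** The *margin* of v is $\gamma_v=\max\{0,1-2\varphi(v)\}$. The *uncertainty* of the labeling y is

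$$\mathrm{Unc}(y)=\sum_v\min\Big\{1,\ \frac{36}{\gamma_v^2\,d_v}\Big\},$$

where a vertex of margin zero contributes 1.

This quantity arises as a bound on the errors of a majority vote in a *random* order. To attain it in an adversarial order, we use a noisy random-order run of *Majority* as a prior over labelings.

Draw a uniformly random order π of V and process the vertices in that order. Each vertex receives a hidden label h(v) and a visible label z(v), as follows. Let g(v) be the majority of the hidden labels of the earlier neighbors of v, with g(v) = +1 if there is a tie or no earlier neighbor. Each of h(v) and z(v), independently, equals g(v) with probability 3/4 and −g(v) with probability 1/4. Let μ be the distribution of z.

**Algorithm 2** Shuffle

**Input:** a requested vertex v. The set M is initially empty.

1. Predict a label σ that maximizes μ(z = y on M, and z(v) = σ).
2. If the prediction was wrong, add v to M.

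*Shuffle* is deterministic, but it is not efficient.

**Theorem 3.2** *For any graph, any sequence of requests and any labeling, $m_{Shuffle}\le5\,\mathrm{Unc}(y)$. Consequently, for every τ ∈ [0, 1/2),*

$$m_{Shuffle}\le\frac{180\,\beta}{(1-2\tau)^2}+5F_\tau .$$

**Proof:**

We compare the prior with a second distribution Q on pairs (π,h). Under Q the order π is uniform and, independently of π and of one another, the hidden labels satisfy h(v) = y(v) with probability 3/4. The votes g(v) are the same functions of (π,h) as before. Put $e_v=Q(g(v)\ne y(v))$.

**Lemma 3.2.1** *For every M ⊆ V,*

$$-\log_2\mu(z=y\text{ on }M)\le|M|\log_2\tfrac43+\tfrac32\log_23\cdot\sum_ve_v .$$

**Proof:**

Let c(a,b) be 3/4 if a = b and 1/4 otherwise. The prior gives (π,h) probability $\frac1{n!}\prod_vc(h(v),g(v))$, and Q gives it probability $\frac1{n!}\prod_vc(h(v),y(v))$. Therefore

$$\mu(z=y\text{ on }M)=\mathbb E_Q\Big[\prod_{v\in V}\frac{c(h(v),g(v))}{c(h(v),y(v))}\ \prod_{v\in M}c(y(v),g(v))\Big].$$

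By Jensen's inequality, minus the logarithm of this quantity is at most

$$\sum_{v\in V}\mathbb E_Q\log_2\frac{c(h(v),y(v))}{c(h(v),g(v))}+\sum_{v\in M}\mathbb E_Q\log_2\frac1{c(y(v),g(v))}.$$

Under Q, h(v) is independent of g(v). The logarithm in the first sum vanishes when g(v) = y(v), and otherwise has conditional mean ½ log₂ 3. So the first sum equals $\tfrac12\log_23\cdot\sum_v e_v$. Each term of the second sum equals $\log_2\frac43+e_v\log_23$. ∎

**Lemma 3.2.2** *$e_v\le\min\{1,\,36/(\gamma_v^2d_v)\}$ for every v.*

**Proof:**

We may assume $\gamma_v^2d_v>36$, so that $\gamma_vd_v\ge2$. The average of y(u)y(v) over the $d_v-1$ neighbors u of v is

$$\delta=\frac{\gamma_vd_v-1}{d_v-1}\ge\frac{\gamma_v}2 .$$

The number k of neighbors that precede v in π is uniform on $\{0,\dots,d_v-1\}$. Given k, they form a uniformly random k-subset K of the neighbors. If g(v) ≠ y(v), then $X=\sum_{u\in K}h(u)y(v)\le0$.

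Choose s > 0 with tanh s = δ/2. Then

$$\mathbb E_Q[e^{-sX}\mid K]=\prod_{u\in K}\big(\cosh s-\tfrac12y(u)y(v)\sinh s\big).$$

All factors are positive. By Maclaurin's inequality, the mean of this product over k-subsets is at most the k-th power of the mean factor. That mean factor is

$$\cosh s-\tfrac\delta2\sinh s=\sqrt{1-\delta^2/4}\le e^{-\delta^2/8}.$$

Markov's inequality now gives

$$e_v\le\frac1{d_v}\sum_{k\ge0}e^{-k\delta^2/8}\le\frac{1+8/\delta^2}{d_v}\le\frac9{\delta^2d_v}\le\frac{36}{\gamma_v^2d_v}.\qquad∎$$

We return to the theorem. Each mistake multiplies μ(z = y on M) by at most one half, so after m mistakes this probability is at most $2^{-m}$. Applying the two lemmas to the final set M yields

$$m\le m\log_2\tfrac43+\tfrac32\log_23\cdot\mathrm{Unc}(y).$$

Since $\tfrac32\log_23/\log_2\tfrac32<5$, the first claim follows. The second holds because every vertex with φ(v) ≤ τ has $\gamma_v\ge1-2\tau$. ∎

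The gap between the two algorithms is computational. We use the following assumption on the generator of Goldreich (2000), as in (Daniely & Vardi, 2021).

**Assumption 3.3** For every integer s ≥ 2 there are a constant k and a predicate on k bits with the following property. Draw $r^s$ uniformly random k-tuples of distinct indices from {1,…,r}. For a seed $x\in\{0,1\}^r$, let Γ(x) list the values of the predicate on these tuples of bits of x. No probabilistic polynomial time algorithm, given the tuples, distinguishes Γ(x) for uniform x from a uniform string with advantage above 1/3 for all large r.

**Theorem 3.4 (computational lower bound)** *Under Assumption 3.3, for every τ > 0 and every integer c ≥ 1 there is an η > 0 such that no polynomial time algorithm, even a randomized one, makes $O(\alpha^cn^\eta)$ expected mistakes on all graphs and all labelings with $F_\tau=0$.*

**Proof:**

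Let q = ⌈2/τ⌉, p = q² and s = cp + 2, and take the generator Γ for this s. By adding unused variables we may assume k > p. We first compute Γ by a circuit in which every gate agrees with nearly all of its inputs. We then turn the circuit into a graph.

For a set J of seed positions and a set A of partial assignments defined on at least J, let $f_{A,J}(x)=1$ if x agrees on J with some member of A, and $f_{A,J}(x)=0$ otherwise. Let $K_i$ be the set of positions read by the i-th output bit. The circuit has two kinds of nodes, each computing its function $f_{A,J}$.

- A *source* is a pair (A,J) with |J| = p and $A\subseteq\{0,1\}^J$. There are $O(r^p)$ sources.
- A *gate* is a triple (i,A,J) with $A\subseteq\{0,1\}^{K_i}$, $J\subseteq K_i$ and |J| > p, such that |A| ≤ q or $J=K_i$.

The i-th output bit is computed by the gate $(i,A_i,K_i)$, where $A_i$ is the set of assignments on which that bit is 1.

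If |A| > q, the *parents* of a gate are the gates $(i,A\setminus\{a\},K_i)$ for a ∈ A. If |A| ≤ q, they are the nodes $(i,A,J\setminus\{j\})$ for j ∈ J. When $|J\setminus\{j\}|=p$, this last node means the source obtained by restricting A to $J\setminus\{j\}$.

**Lemma 3.4.1** *For every seed x, every gate disagrees with at most a 1/q fraction of its parents.*

**Proof:**

If |A| > q, a parent can disagree only when the removed assignment is $x|_{K_i}$. That is at most one of the |A| parents.

Suppose |A| ≤ q. If the gate has value 1, so do all its parents. If it has value 0, the parent for j has value 1 only when some a ∈ A differs from x, within J, exactly at j. Each a accounts for at most one j. So at most q of the |J| > q² parents disagree. ∎

Give the sources height 0 and the gate (i,A,J) height |A| + |J|. Heights are at most the constant $H=2^k+k$. The parents of a gate all have the same height, which is smaller than that of the gate. Let W be the number of nodes, a polynomial in r.

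Replace each node of height t by a block of $b_t=(qW)^{H-t}$ vertices, and add the following edges.

- The block of each source is a clique.
- For each t ≥ 1, the union of the blocks of height t is a clique.
- The block of each gate is completely joined to the blocks of its parents.

The graph does not depend on x, and its size n is polynomial in r. It is covered by $O(r^p)$ cliques, so $\alpha=O(r^p)$. A seed x defines a labeling in which each block carries the value of its node, with 0 read as −1.

We claim that this labeling has $F_\tau=0$. Let v lie in the block of a gate of height t whose parents have height t′. By the lemma, at most a 1/q fraction of the vertices in the parent blocks disagree with v. The rest of N[v] lies in blocks of height at least t, and so has size at most $Wb_t\le b_{t'}/q\le d_v/q$. Thus φ(v) ≤ 2/q ≤ τ. A vertex in a source block agrees with all $b_0$ vertices of its block and has at most $Wb_1=b_0/q$ other neighbors. So it too has φ ≤ τ.

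Choose η > 0 with $n^\eta\le r$ for all large r, and suppose that an algorithm as in the statement exists. Given a string of $r^s$ bits, request one vertex from the block of each output gate, and report the corresponding bit as its label.

If the string is Γ(x), the expected number of mistakes is $O(r^{cp+1})=o(r^s)$. By Markov's inequality there are fewer than $r^s/4$ mistakes with probability 1 − o(1). If the string is uniform, the number of mistakes is binomial with mean $r^s/2$, and exceeds $r^s/4$ with probability 1 − o(1). Counting mistakes therefore distinguishes the two cases, a contradiction. ∎

Thus, for a small constant tolerance, the factor $n^{4\tau}$ in Corollary 2.2 cannot be lowered to $n^{o(1)}$ in polynomial time under the assumption. We leave the best exponent open.

## 4. Possible extensions

### 4.1. Evolving graphs

*Majority* works even when each vertex reveals only its edges to earlier vertices. In that model the soft frontier is of no use. Nature can label a clique at random, and afterwards join the vertices of each label to a huge new clique with that label. Then α ≤ 3 and $F_\tau=0$, but half of the first clique was mispredicted in expectation.

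The frontier bound itself can still be halved. Call a labeled vertex *exposed* once it has a labeled neighbor of the opposite label. The linear time rule *Unanimity* examines the labeled neighbors of the requested vertex.

1. If there are none, or both labels occur among them, it tosses a fair coin.
2. If all have label σ and one of them is unexposed, it predicts σ.
3. If all have label σ and all are exposed, it predicts σ with probability 3/4.

**Theorem 4.1** *For any graph, any sequence of requests and any labeling,*

$$\mathbb E\,m_{Unanimity}\le(\alpha+\mathrm{FrontierSize})/2 .$$

**Proof:**

Call a labeled vertex *fresh* if no earlier neighbor shares its label. Call it a *root* if it had no unexposed labeled neighbor when it was requested. Consider the potential

$$\tfrac12\,\#\text{exposed}+\tfrac14\,\#\text{fresh}+\tfrac14\,\#\text{unexposed roots}.$$

Exposing an old vertex raises it by at least 1/4. We check that each round raises it by at least the probability of a mistake on the requested vertex v.

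- In case 1, v becomes either a fresh unexposed root or an exposed vertex. The gain is at least 1/2.
- In case 2, a mistake makes v fresh and exposed, and exposes a neighbor. The gain is at least 1.
- In case 3, if y(v) = σ then v is an unexposed root and the gain is 1/4. Otherwise v is fresh and exposed and the gain is 3/4.

At the end, at most FrontierSize vertices are exposed. Two fresh vertices with the same label are never adjacent, nor are two unexposed roots. An unexposed vertex has no labeled neighbor of the opposite label. So for each σ, the fresh vertices labeled σ and the unexposed roots labeled −σ together form an independent set. The last two terms of the potential therefore total at most α/2. ∎

Random labels on α − 1 isolated vertices and a clique of F vertices force (α + F − 1)/2 expected mistakes with a frontier of size at most F. So the bound is optimal to within 1/2.

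### 4.2. Multi class labeling

Theorem 2.1 holds for any number of labels, with the bound doubled. Encode the labels as standard unit vectors and keep one weight vector per label. Predict the label of highest score. On a mistake, add ψ(v) to the weight vector of the true label and subtract it from that of the predicted label.

In Lemma 2.1.2 we now have $\|\rho(w)\|_2\le\|\rho(w)\|_1=2\varphi(w)$, so the norm bound is unchanged. The score vector of θ at v is within ℓ₁ distance 2τT of y(v), so the true label wins by at least 1 − 2τT. An update has squared norm at most 8 in place of 4.

### 4.3. Weighted graphs

The proof of Theorem 2.1 uses only that P is row-stochastic, that $P(v,u)\le1/d_v$, and that $1\le d_v\le n$. It therefore applies to weighted and directed graphs. Let P be the row-normalized weight matrix, put $d_v=1/\max_uP(v,u)$, and let φ(v) be the mass that row v places on the opposite label.

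## 5. Comparison to previous results

1. Brautbar (2009) bounds the mistakes of *Majority* by α + min{CutSize, FrontierSize}, and relates that algorithm to the *Graphtron* of Pelckmans and Suykens (2008). By Corollary 2.2(a), our bound never exceeds a constant multiple of his. In Example 2.4 it is exponentially smaller than the number of mistakes *Majority* actually makes. *Majority* keeps the advantages of a small constant and linear total time, and Theorem 4.1 halves its frontier bound while retaining both.

2. Herbster, Pontil and Wainer (2005), Herbster and Pontil (2006) and Herbster (2008) give bounds in terms of the cut size, using Laplacian kernels. Herbster, Lever and Pontil (2008) obtain O(1 + CutSize · log n) on connected graphs. Cesa-Bianchi, Gentile and Vitale (2009) are optimal up to a constant factor on trees. For connected graphs, Cesa-Bianchi, Gentile, Vitale and Zappella (2013) obtain $O(1+\Phi\log n)$ expected mistakes, where Φ is the sum of the effective resistances of the cut edges. They also show that this is optimal in terms of Φ up to the logarithmic factor.

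   An edge uv has effective resistance at least $\max\{1/d_u,1/d_v\}$, so (1) gives $S_0\le2\Phi$. Hence *Ascent* deterministically makes O(β + Φ) mistakes. The earlier bounds can be better when β is large, as on a path. Running Weighted Majority (Littlestone & Warmuth, 1994) over *Ascent* and any of these algorithms gives the smaller bound, up to a constant factor.

3. No sharper analysis in terms of a cut size can recover our bounds. In Example 2.4, fix any nonnegative edge weights, with total W. Every edge is cut by some coordinate, so one of the k coordinate labelings has weighted cut at least W/k.

   Now label the ⌊n/(2k)⌋ vertices of least weighted degree at random, and label the rest +1. The weighted cut is at most W/k, and every algorithm errs on half of these vertices in expectation. So any valid mistake bound that is nondecreasing in the weighted cut size is Ω(n/log n) on some coordinate labeling, even if the bound is tailored to this graph. Ours is O(log n) on all of them.

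4. Several of our tools are borrowed. The Perceptron with a graph kernel goes back to the papers in item 2, and penalties based on powers of the Laplacian, such as $S_0$, appear in (Smola & Kondor, 2003; Zhou & Belkin, 2011). On regular graphs, Theorem 2.1 is a direct application of Novikoff's theorem. The ascending walk is what yields β on all graphs. *Shuffle* is a weighted form of the Halving algorithm (Littlestone, 1988), and its prior is a noisy majority network in the spirit of von Neumann (1956). The circuit in Theorem 3.4 is inspired by the near-unanimity interpolation of Baker and Pixley (1975).

## References

- Baker, K. A., & Pixley, A. F. (1975). Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, 143.
- Brautbar, M. (2009). Online learning a binary labeling of a graph. Technical Report MS-CIS-09-02, University of Pennsylvania.
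- Caro, Y. (1979). New results on the independence number. Technical report, Tel Aviv University.
- Cesa-Bianchi, N., Gentile, C., & Vitale, F. (2009). Fast and optimal prediction on a labeled tree. *COLT*.
- Cesa-Bianchi, N., Gentile, C., Vitale, F., & Zappella, G. (2013). Random spanning trees and the prediction of weighted graphs. *JMLR*, 14, 1251–1284.
- Daniely, A., & Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *COLT*.
- Goldreich, O. (2000). Candidate one-way functions based on expander graphs. *ECCC*, TR00-090.
- Herbster, M. (2008). Exploiting cluster-structure to predict the labeling of a graph. *ALT*.
- Herbster, M., Lever, G., & Pontil, M. (2008). Online prediction on large diameter graphs. *NIPS*.
- Herbster, M., & Pontil, M. (2006). Prediction on a graph with a perceptron. *NIPS*.
- Herbster, M., Pontil, M., & Wainer, L. (2005). Online learning over graphs. *ICML*.
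- Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2.
- Littlestone, N., & Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, 108.
- Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- Pelckmans, K., & Suykens, J. A. K. (2008). An online algorithm for learning a labeling of a graph. *MLG*.
-. Smola, A. J., & Kondor, R. (2003). Kernels and regularization on graphs. *COLT*.
- von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*.
- Wei, V. K. (1981). A lower bound on the stability number of a simple graph. Technical memorandum, Bell Laboratories.
- Zhou, X., & Belkin, M. (2011). Semi-supervised learning by higher order regularization. *AISTATS*.
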